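\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\t{{\mathrm{\scriptscriptstyle T}}}
\newcommand\lam{\lambda}
\newcommand\cL{\mathcal{L}}
\newcommand\cG{\mathcal{G}}
\newcommand\mN{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Error Bound for\\ Interaction Pursuit Biconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph penalties let a multivariate regression share information among related variables. Yang, Xia and Yang (2020) proposed such a method, IPBO, and stated that its Frobenius error has order $\sqrt{m\log p/n}$ for $m$ nonzero coefficients. A proof meets two obstacles: (a) the graphs are estimated from the data used in the regression; (b) the penalty couples the responses. We give a short proof that needs only one property of the estimated graphs, boundedness of their weights. For the graphical Lasso this property follows in a few lines from stationarity, with no consistency theory. The design condition is weakened to a sparse eigenvalue bound, and the constant limiting the smoothing parameters is arbitrary. We also prove the companion support recovery theorem without its irrepresentable conditions on the graphs. Conventions left implicit in the original statements are made explicit.
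\end{abstract}

\noindent{\bf Keywords:} Error bound, Graphical Lasso, Laplacian penalty, Multivariate regression, Support recovery.

\section{Introduction}
In genomics and finance, many responses are often regressed on many predictors, and both groups of variables have a network structure. Interaction Pursuit Biconvex Optimization (IPBO), due to \citet{yxy20}, estimates a precision matrix for each group and adds the two resulting Laplacian penalties to the Lasso. We refer to that paper as YXY. Its main theorem bounds the estimation error, and a second theorem gives exact support recovery.

For a single response, Laplacian penalties were studied by \citet{lili} and \citet{huang}. \citet{hebiri} treat a general quadratic penalty by passing to a Lasso on augmented data. For the optimal $l_2$ rate they impose a restricted eigenvalue condition on an enlarged support. The closest precursor of IPBO is \citet{yxy19}. Even for its error bound, it assumes the incoherence condition of \citet{ravikumar}, whose theorem gives convergence of the estimated graph. The proofs of YXY are in a supplement that was not available to us, so our comparison is with these arguments.

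Two things make that route long for IPBO. Convergence of the graphical Lasso is a harder result than the regression bound it is used for. Also, the response graph ties the columns of the error together, so the usual argument does not place each column in the cone of the restricted eigenvalue condition.

This paper avoids both steps. We test the optimality condition of the graphical Lasso against a column of its own solution, which bounds the edge weights. We then test the optimality condition of the regression against the error. A sampling inequality that adds over columns finishes the proof. There is no graph consistency, data augmentation or enlarged support. The only probabilistic result quoted is the standard bound on the singular values of a Gaussian matrix.

Several ingredients are known. The basic Lasso inequality is standard \citep{bickel}, and measuring the bias of a quadratic penalty in Euclidean norm follows \citet{hebiri}. The sampling inequality is the transfer principle of \citet[Lemma 5.1]{oliveira}, based on Maurey's empirical method; we include its proof. For support recovery we use the restricted minimizer of \citet{zhaoyu} and \citet{wainwright}, and the identity behind the debiased Lasso \citep[see][]{javanmard}. Our contribution is Lemmas~\ref{lem graph} and~\ref{lem inv}, which we have not seen elsewhere, and the resulting short route. A relative of Lemma~\ref{lem graph} appears in \citet{pavez}, who bounds edge weights through the optimality conditions of a sign-constrained estimator.

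Section 2 recalls the estimator. Section 3 states the conditions and theorems and relates them to those of YXY. Section 4 is a summary. Complete proofs follow in the Supplementary Material.

\section{Methods}
The model is
\[ Y=XB+E,\qquad B=(\beta_{jk})\in\mathbb R^{p\times q}, \]
where $X$ and $E$ are independent and have $n$ independent rows from $\mN_p(0,\Sigma)$ and $\mN_q(0,\Lambda)$. The precision matrices are $\Omega=(\omega_{jj'})=\Sigma^{-1}$ and $\Theta=(\Lambda+B^\t\Sigma B)^{-1}$. Put
\[ C=X^\t X/n,\qquad T=Y^\t Y/n,\qquad W=X^\t E/n. \]
For matrices, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\langle U,V\rangle=\tr(U^\t V)$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

\subsection{The Estimator}
Given symmetric matrices $\hat\Theta$ and $\hat\Omega$, set $\Gamma_1=D_1-\hat\Theta$ and $\Gamma_2=D_2-\hat\Omega$. The diagonal matrices $D_1$ and $D_2$ contain the absolute row sums of $\hat\Theta$ and $\hat\Omega$. For $\gamma_1,\gamma_2\geqslant0$ write
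\[ \cL U=\gamma_1U\Gamma_1+\gamma_2\Gamma_2U,\qquad \gamma=\max(\gamma_1,\gamma_2). \]
The estimator $\hat B$ is any minimizer of
\begin{equation}\label{eq obj}
F(U)=\frac1n\|Y-XU\|_F^2+\lam_1\|U\|_1+\langle U,\cL U\rangle .
\end{equation}
In the two-stage estimator, which YXY use in all their numerical work, $\hat\Theta$ and $\hat\Omega$ are graphical Lasso estimates. They minimize, over $H\succ0$,
\begin{equation}\label{eq glasso}
\tr(TH)-\log\det H+\lam_2\|H\|_1
\quad\text{and}\quad
\tr(CH)-\log\det H+\lam_3\|H\|_1 .
\end{equation}
YXY also define a joint estimator, minimizing the sum of these three criteria, and an iterative algorithm. In every version, $\hat B$ minimizes \eqref{eq obj} for the accompanying pair $(\hat\Theta,\hat\Omega)$.

\subsection{Solution}
Each $\Gamma_i$ is symmetric and diagonally dominant with nonnegative diagonal. Hence $\cL$ is self-adjoint and positive semidefinite, and $F$ is convex. A matrix $U$ minimizes $F$ if and only if
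\begin{equation}\label{eq kkt}
C(U-B)+\cL U-W+\frac{\lam_1}{2}Z=0
\end{equation}
for some $Z$ with $\|Z\|_{\max}\leqslant1$ and $Z_{jk}=\sign(U_{jk})$ whenever $U_{jk}\neq0$. Stationarity in \eqref{eq glasso} likewise gives the familiar constraints \citep{banerjee}
\begin{equation}\label{eq dual}
\|\hat\Theta^{-1}-T\|_{\max}\leqslant\lam_2,\qquad
\|\hat\Omega^{-1}-C\|_{\max}\leqslant\lam_3 .
\end{equation}

\section{Theoretical Result}
Let $S$ be the support of $B$, let $S_k$ be the support of its $k$th column, and let $m=|S|\geqslant1$. Write $\beta_{\max}$ and $\beta_{\min}$ for the largest and smallest $|\beta_{jk}|$ on $S$. As in YXY, $p=O(e^{n^{c_1}})$, $q=O(e^{n^{c_2}})$ and $m=O(n^{c_3})$, with $0<c_1,c_2<1$ and $0<c_3<1-c_1$.

\begin{condition}\label{cond re}
Sparse eigenvalue condition: For a constant $\tau>0$ and integers $s=s_n$ with $s/m\to\infty$,
\[ v^\t Cv\geqslant\tau\|v\|_2^2\quad\text{for every $s$-sparse } v\in\mathbb R^p. \]
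\end{condition}

\begin{remark}
YXY require this inequality whenever $\|v_{A^c}\|_1\leqslant7\|v_A\|$ for a set $A$ with $|A|<n$. That implies Condition~\ref{cond re} with $s=n-1$. The weakening matters, because their condition cannot hold if $p>n\geqslant2$: take a null vector of $X$ supported on $n+1$ coordinates, and let $A$ index its $n-1$ entries of largest magnitude. Condition~\ref{cond re} holds with high probability if $\lam_{\min}(\Sigma)\geqslant2\tau$ and $s\log p=o(n)$, by \eqref{eq ds} below and a union bound. Such an $s$ exists since $m\log p=o(n)$.
\end{remark}

We fix the scale of the problem by two standing conventions. The constants $d,\sigma,\kappa,M$ do not depend on $n$, and $\nu=\min(\kappa,\tau)/4>0$.
\begin{itemize}
\item[(A1)] The rows of $\Omega$, $\hat\Omega$ and $\hat\Theta$ are $d$-sparse, as required in YXY. Also $\Sigma_{jj}\leqslant1$, $\Lambda_{kk}\leqslant\sigma^2$ and $\Theta^{-1}\succeq\kappa I$. The last bound holds if $\Lambda\succeq\kappa I$.
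\item[(A2)] Either (a) $\hat\Theta$ and $\hat\Omega$ minimize \eqref{eq glasso} with $0\leqslant\lam_2,\lam_3\leqslant\nu/d$; or (b) they come from any procedure, and their entries are at most $M$ in absolute value.
\end{itemize}
Set $w=\max(\sqrt d/\nu,\,dM)$, with $M=0$ in case (a).

Let $N=N_n\geqslant\max(p,q,2)$ satisfy $\log N=o(n)$. The statements of YXY, which involve $\log p$ only, correspond to $N=p^b$ in the regime
\begin{equation}\label{eq regime}
q\leqslant p^{b},\qquad \log p\geqslant n^{c_0},\qquad\text{for constants } b\geqslant1,\ c_0>0 .
\end{equation}
Hypotheses on $X$, $\hat\Theta$ and $\hat\Omega$ are random events. Thus ``with probability at least $1-\delta$'' means that, on an event of that probability, the hypotheses imply the conclusion. Throughout, $n$ is sufficiently large.

\begin{theorem}\label{thm 1}
Assume (A1), (A2) and Condition~\ref{cond re}. Let $\lam_1=K_1\sqrt{\log N/n}$ and $K_2\gamma\beta_{\max}\leqslant\lam_1$, where $K_1\geqslant16\sigma$ and $K_2>0$ is arbitrary. With probability at least $1-6/N$,
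\[ \|\hat B-B\|_F<K\sqrt{m\log N/n},\qquad K=\frac{2K_1}{\tau}\Big(1+\frac{4w}{K_2}\Big). \]
In particular, under \eqref{eq regime}, the choice $\lam_1=K_1\sqrt{\log p/n}$ with $K_1\geqslant16\sigma\sqrt b$ gives
\[ \|\hat B-B\|_F<K\sqrt{m\log p/n} \]
with probability $1-o(e^{-n^c})$ for every $0<c<c_0$.
\end{theorem}

\begin{remark}
The last assertion is Theorem~1 of YXY. They do not write down \eqref{eq regime}, but the assertion is false if either half is omitted. Take $\gamma=0$, $\Sigma=I$, $\Lambda=I$, $B=e_1e_1^\t$ and $p\geqslant2$. By \eqref{eq kkt},
\[ (\tr C)^2\|\hat B-B\|_F^2\geqslant\|C(\hat B-B)\|_F^2\geqslant\sum_{k=1}^q\big(|W_{1k}|-\lam_1/2\big)_+^2 . \]
Given $X$, the $W_{1k}$ are independent $\mN(0,C_{11}/n)$ variables. With probability tending to one, Condition~\ref{cond re} holds, $\tr C\leqslant2p$ and $C_{11}\geqslant1/2$. If $p=q=2$, then $\sqrt n\|\hat B-B\|_F$ exceeds any given constant with probability bounded away from zero. If $\log q/\log p\to\infty$, each $|W_{1k}|$ exceeds $\lam_1=K_1\sqrt{\log p/n}$ with probability at least $p^{-O(1)}$, so $\|\hat B-B\|_F/\lam_1\to\infty$ in probability. The version with $N$ covers all the dimensions that YXY allow.
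\end{remark}

\begin{remark}
The theorems of YXY leave $\lam_2$ and $\lam_3$ unspecified. Case (a) admits every choice tending to zero, and also small constants, for which the graph estimates need not be consistent. For larger values, and for the joint and iterated estimators, we do not derive boundedness of the weights: it is assumed in (b). The graphs enter \eqref{eq obj} only through $\gamma_1\hat\Theta$ and $\gamma_2\hat\Omega$, so a restriction on $\gamma$ has content only once their scale is controlled.
\end{remark}

Support recovery uses one more condition.

\begin{condition}\label{cond irr}
Irrepresentable condition: For a constant $\eta\in(0,1)$ and every nonempty $S_k$,
\[ \|C_{S_k^cS_k}(C_{S_kS_k})^{-1}\|_\infty\leqslant1-\eta . \]
\end{condition}

\begin{remark}
This is the first half of Condition~2 of YXY. The second half, on $\Sigma\otimes\Sigma$ and $\Theta^{-1}\otimes\Theta^{-1}$, is not needed.
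\end{remark}

\begin{theorem}\label{thm 2}
In the setting of Theorem~\ref{thm 1}, assume also Condition~\ref{cond irr}, $m<p$, $m\log N=o(n)$ and $\beta_{\min}\geqslant K_3\lam_1$. Let
\[ K_1\geqslant32\sigma/\eta,\qquad K_2\geqslant64w/\eta,\qquad K_3\geqslant h:=w(1+40/\sqrt\tau). \]
With probability at least $1-8/N$, the minimizer $\hat B$ is unique and $\sign(\hat B)=\sign(B)$.
\end{theorem}

Under \eqref{eq regime} with $N=p^b$, both requirements on $m$ hold automatically. For $\lam_1=K_1\sqrt{\log p/n}$ with $K_1\geqslant32\sigma\sqrt b/\eta$, the support is then recovered with probability $1-o(e^{-n^c})$ for every $0<c<c_0$. This is Theorem~2 of YXY, with $K_3$ independent of $m$.

\section{Summary}
The guarantees for IPBO use only that the Laplacians are positive semidefinite and bounded. Whether they are close to the true Laplacians plays no role, and for the two-stage estimator boundedness follows directly from stationarity. We leave open whether the degree restriction alone bounds the weights of the joint estimator.

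\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm 1}}
We quote \citet[Theorem II.13]{davidson}: with probability at least $1-2e^{-t}$, all singular values of an $n\times r$ standard Gaussian matrix, $r\leqslant n$, lie within $\sqrt r+\sqrt{2t}$ of $\sqrt n$. Let $V$ be a fixed subspace of dimension at most $r$, and suppose $\epsilon:=3(\sqrt r+\sqrt{2t})/\sqrt n\leqslant1$. Apply the result to $X$ times a $\Sigma$-orthonormal basis of $V$. With the same probability,
\begin{equation}\label{eq ds}
|u^\t(C-\Sigma)v|\leqslant\epsilon\,(u^\t\Sigma u)^{1/2}(v^\t\Sigma v)^{1/2}\quad\text{for all }u,v\in V .
\end{equation}
The same holds with $(T,\Theta^{-1})$ in place of $(C,\Sigma)$.

Let $\cG$ be the event that
\begin{gather}
v^\t Cv\leqslant2v^\t\Sigma v\quad\text{and}\quad u^\t Tu\geqslant\tfrac{\kappa}{2}\|u\|_2^2\quad\text{for all $d$-sparse } u,v,\label{eq g1}\\
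\|W\|_{\max}\leqslant4\sigma\sqrt{\log N/n}.\label{eq g2}
\end{gather}
Use \eqref{eq ds} with $r=d$ and $t=(d+1)\log N$, so that $\epsilon\to0$. There are at most $N^d$ supports for each matrix, hence \eqref{eq g1} fails with probability at most $4/N$. On \eqref{eq g1}, all $C_{jj}\leqslant2$. Given an $X$ with this property, $W_{jk}$ is centered Gaussian with variance at most $2\sigma^2/n$, so it violates \eqref{eq g2} with probability at most $2N^{-4}$. Since $pq\leqslant N^2$, we get $P(\cG)\geqslant1-6/N$. The rest of the proof is deterministic.

\begin{lemma}\label{lem graph}
On $\cG$, under (A1), (A2) and Condition~\ref{cond re}, the norms $\|\hat\Theta\|_\infty$, $\|\hat\Omega\|_\infty$ and $\|\Omega\|_\infty$ are at most $w$. Consequently
\begin{equation}\label{eq L}
\|\cL U\|_F\leqslant4\gamma w\|U\|_F,\qquad \|\cL U\|_{\max}\leqslant4\gamma w\|U\|_{\max}.
\end{equation}
\end{lemma}

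\begin{proof}
In case (b) the first two bounds are immediate. In case (a), take the $d$-sparse vector $v=\hat\Theta e_k$. By \eqref{eq dual}, \eqref{eq g1} and $\|v\|_1^2\leqslant d\|v\|_2^2$,
\[ \|v\|_2\geqslant v_k=v^\t\hat\Theta^{-1}v\geqslant v^\t Tv-\lam_2\|v\|_1^2\geqslant(\kappa/2-\nu)\|v\|_2^2\geqslant\nu\|v\|_2^2 . \]
Thus $\|v\|_1\leqslant\sqrt d/\nu$. The same argument applies to $v=\hat\Omega e_j$, using $v^\t Cv\geqslant\tau\|v\|_2^2$, and to $v=\Omega e_j$, using $v_j=v^\t\Sigma v\geqslant v^\t Cv/2\geqslant\nu\|v\|_2^2$. Finally, each $\Gamma_i$ is symmetric with $\|\Gamma_i\|_\infty\leqslant2w$, so its spectral norm is also at most $2w$. This gives \eqref{eq L}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm 1}]
Work on $\cG$. Put $\Delta=\hat B-B$ and $a=1+4w/K_2$, and assume $\Delta\neq0$. Take the inner product of \eqref{eq kkt}, at $U=\hat B$, with $\Delta$. The last three terms satisfy
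\begin{align*}
\langle\cL\hat B,\Delta\rangle&\geqslant\langle\cL B,\Delta\rangle\geqslant-4\gamma w\beta_{\max}\sqrt m\,\|\Delta\|_F,\\
\langle W,\Delta\rangle&\leqslant\tfrac14\lam_1\|\Delta\|_1,\\
\langle Z,\Delta\rangle&\geqslant\|\Delta_{S^c}\|_1-\|\Delta_S\|_1\geqslant\|\Delta\|_1-2\sqrt m\,\|\Delta\|_F .
\end{align*}
The first line uses $\cL\succeq0$ and \eqref{eq L}, and the second uses \eqref{eq g2}. Therefore
\begin{equation}\label{eq basic}
\langle\Delta,C\Delta\rangle+\tfrac14\lam_1\|\Delta\|_1\leqslant a\lam_1\sqrt m\,\|\Delta\|_F .
\end{equation}
In particular $\|\Delta\|_1\leqslant4a\sqrt m\,\|\Delta\|_F$.

We bound the first term from below by the Maurey--Oliveira argument. For a nonzero column $v$ of $\Delta$, draw independent vectors $\xi_1,\dots,\xi_s$, each equal to $\|v\|_1\sign(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Each has mean $v$, and their sum $\xi$ is $s$-sparse. Condition~\ref{cond re} and $C_{jj}\leqslant2$ give
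\[ 0\leqslant\mathbb E_\xi\,\xi^\t(C-\tau I)\xi\leqslant s(s-1)\,v^\t(C-\tau I)v+2s\|v\|_1^2 . \]
Summing over the columns and using $m/s\to0$,
\[ \langle\Delta,C\Delta\rangle\geqslant\tau\|\Delta\|_F^2-\frac{2\|\Delta\|_1^2}{s-1}
\geqslant\Big(\tau-\frac{32a^2m}{s-1}\Big)\|\Delta\|_F^2>\frac\tau2\|\Delta\|_F^2 . \]
With \eqref{eq basic}, this gives $\|\Delta\|_F<2a\lam_1\sqrt m/\tau$, as claimed. For the last assertion take $N=p^b$ and note that $6/N\leqslant6e^{-n^{c_0}}$.
\end{proof}

\section{Proof of Theorem~\ref{thm 2}}
Condition~\ref{cond re} alone bounds $\|(C_{S_kS_k})^{-1}\|_\infty$ by $\sqrt m/\tau$, which would put a factor $\sqrt m$ in $K_3$. The next lemma removes it. The point is that, for a Gaussian design, Condition~\ref{cond irr} is very unlikely to hold unless $|S_k|=O(\sqrt n)$.

\begin{lemma}\label{lem inv}
Outside an event of probability at most $2/N$, the hypotheses of Theorem~\ref{thm 2} together with $\cG$ imply $\|(C_{S_kS_k})^{-1}\|_\infty\leqslant h$ for every nonempty $S_k$.
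\end{lemma}

\begin{proof}
We may assume that the nonrandom matrix $\Omega$ has $\|\Omega\|_\infty\leqslant w$. Otherwise, by Lemma~\ref{lem graph}, the hypotheses never hold on $\cG$. Let $r=\max_k|S_k|$.

\smallskip
\noindent\textit{Case 1: $r>9\sqrt{wn}$.} Fix $A=S_k$ of size $r$ and an index $i\notin A$. Condition~\ref{cond irr} places $z=(C_{AA})^{-1}C_{Ai}$ in the unit $l_1$ ball of $\mathbb R^r$, whose volume is $2^r/r!\leqslant(2e/r)^r$. The vector $z$ is the least squares coefficient of $X_i$ on $X_A$. Given $X_A$, it is Gaussian with covariance $\zeta^2(C_{AA})^{-1}/n$, where $\zeta^2$ is the conditional variance of predictor $i$ given those in $A$. We have $\zeta^2\geqslant1/\omega_{ii}\geqslant1/w$.

If the diagonal entries of $C_{AA}$ are at most $2$, as they are on $\cG$, then $\det C_{AA}\leqslant2^r$ by Hadamard's inequality. The conditional density of $z$ is then at most $(nw/\pi)^{r/2}$. So $\cG$ and Condition~\ref{cond irr} hold together with probability at most
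\[ \Big(\frac{2e}{r}\sqrt{\frac{nw}{\pi}}\Big)^r\leqslant\Big(\frac{2e}{9\sqrt\pi}\Big)^r\leqslant e^{-r}\leqslant\frac1N . \]
The last step uses $\log N=o(n/r)=o(r)$.

\smallskip
\noindent\textit{Case 2: $r\leqslant9\sqrt{wn}$.} For each $(j,k)\in S$, apply \eqref{eq ds} with $t=2\log N$ to the span of $\Omega e_j$ and $\{e_i:i\in S_k\}$. The total failure probability is at most $2m/N^2\leqslant2/N$. Here $\epsilon=3(\sqrt{r+1}+2\sqrt{\log N})/\sqrt n$. Since $r\log N=o(n)$, we have $\epsilon\leqslant1/2$ and $\epsilon\sqrt r\leqslant28\sqrt w$.

Let $u$ be supported on $S_k$, with $|(Cu)_j|\leqslant1$ for $j\in S_k$. It suffices to show that all $|u_j|\leqslant h$. By Condition~\ref{cond irr}, every entry of $Cu$ is at most $1$ in absolute value. By Condition~\ref{cond re},
\[ u^\t Cu\leqslant\|u\|_1\leqslant(r\,u^\t Cu/\tau)^{1/2}, \]
and hence $u^\t\Sigma u\leqslant2u^\t Cu\leqslant2r/\tau$. Since $(\Omega e_j)^\t\Sigma\,\Omega e_j=\omega_{jj}\leqslant w$, for $j\in S_k$ we obtain
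\[ |u_j|=\big|e_j^\t\Omega Cu-e_j^\t\Omega(C-\Sigma)u\big|\leqslant w+\epsilon\sqrt{2rw/\tau}\leqslant h . \qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm 2}]
Work on $\cG$, outside the exceptional event of Lemma~\ref{lem inv}. By Condition~\ref{cond re}, $F$ is strictly convex on the matrices supported on $S$. Let $\tilde B$ be its minimizer there, and set
\[ \Delta=\tilde B-B,\quad R=W-\cL\tilde B,\quad\rho=\|R\|_{\max}/\lam_1,\quad Z=2(R-C\Delta)/\lam_1 . \]
By restricted optimality, $Z_{jk}$ is a subgradient of $|\cdot|$ at $\tilde B_{jk}$ for $(j,k)\in S$. Hence $|(C\Delta)_{jk}|\leqslant(\rho+\frac12)\lam_1$ on $S$, and Lemma~\ref{lem inv} gives
\begin{equation}\label{eq sup}
\|\Delta\|_{\max}\leqslant(\rho+\tfrac12)h\lam_1\leqslant(\rho+\tfrac12)\beta_{\min}.
\end{equation}
Thus $\|\tilde B\|_{\max}\leqslant(\rho+\frac32)\beta_{\max}$. Now \eqref{eq g2}, \eqref{eq L} and the choice of $K_1$ and $K_2$ yield
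\[ \rho\leqslant\frac\eta8+\frac\eta{16}\Big(\rho+\frac32\Big),\qquad\text{so}\qquad\rho\leqslant\frac{7\eta}{30}<\frac\eta4 . \]
By \eqref{eq sup}, $\sign(\tilde B)=\sign(B)$. For $(j,k)\notin S$, Condition~\ref{cond irr} gives $|(C\Delta)_{jk}|\leqslant(1-\eta)(\rho+\frac12)\lam_1$; this is trivial if $S_k$ is empty. Therefore
\[ |Z_{jk}|\leqslant2\rho+(1-\eta)(2\rho+1)\leqslant1-\eta+4\rho<1 . \]
So $(\tilde B,Z)$ satisfies \eqref{eq kkt}. Convexity of the smooth part of $F$ gives, for every $U$,
\[ F(U)-F(\tilde B)\geqslant\lam_1\big(\|U\|_1-\langle Z,U\rangle\big). \]
The right side is positive unless $U$ vanishes off $S$. Every minimizer of $F$ is thus supported on $S$ and equals $\tilde B$.
\end{proof}

\end{document}
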